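# ON IMPROVING HOMMEL'S PROCEDURE UNDER POSITIVE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

Hommel's procedure is the most powerful of the standard methods for controlling the familywise error rate (FWER) when the $p$-values are positively dependent and their joint distribution is otherwise unknown. It rests on Simes' test, whose critical values $\alpha/m, 2\alpha/m,\ldots,\alpha$ cannot be raised. We show that the critical values of the procedure can be raised nevertheless: all but the first and the last can be increased, and the second already to more than $\alpha/2$. The resulting procedure controls the FWER under positive regression dependence and rejects everything that Hommel's procedure rejects, with a threshold that can be nearly twice as large. Hommel's procedure is therefore inadmissible under its usual dependence assumption for three or more hypotheses. We prove the corresponding result for the $k$-FWER for every $k$. The main tool is a new probability inequality for ordered $p$-values whose constants are best possible. It also follows that the simple hybrid procedure of Gou, Tamhane, Xi and Rom, whose validity they proved under independence, is valid under positive dependence.

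**1. Introduction.** Suppose that $n$ null hypotheses are to be tested together on the basis of their $p$-values. The usual requirement is that the FWER, the chance of making any false rejection, be at most $\alpha$. When a few mistakes are acceptable, one may instead bound the $k$-FWER, the chance of making at least $k$ of them (Hommel and Hoffmann, 1987; Lehmann and Romano, 2005). In either case, the aim is to reject as much as the available knowledge about dependence allows.

The most common assumption is positive regression dependence on the subset of true hypotheses (PRDS). It implies the inequality of Simes (1986); see Sarkar (1998) and Benjamini and Yekutieli (2001). Closed testing with Simes' test gives the procedure of Hommel (1988), which dominates that of Hochberg (1988). Guo and Rao (2008) extended the closure principle to the $k$-FWER and defined a generalized Hommel procedure for any monotone double array of critical values. They showed that it controls the $k$-FWER whenever the local tests defined by the array have level $\alpha$. They also interpreted it as an estimate of the number of true hypotheses followed by a single-step test. Other $k$-FWER procedures under positive dependence use the $k$th order joint null distributions (Sarkar, 2008), which we do not assume known.

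Simes' test has size exactly $\alpha$ under independence, so the criterion of Guo and Rao leaves no room above Hommel's critical values. However, Simes' test sometimes rejects an intersection without leading to any individual rejection, and removing such rejections can free some of the level (Romano, Shaikh and Wolf, 2011). Gou et al. (2014) used this idea to construct hybrid Hochberg–Hommel procedures. They proved FWER control under independence and studied dependence by simulation. Zehetmayer, Koenig and Posch (2024) gave a general construction of this kind, calibrated to a specified joint null distribution. For the false discovery rate, Goeman (2026) has uniformly improved the Benjamini–Hochberg procedure under PRDS. To our knowledge, it has remained unknown whether Hommel's procedure can be uniformly improved without giving up validity under PRDS.

In this paper we show that it can. The improvement is itself a generalized Hommel procedure in the sense of Guo and Rao, but its critical values are so large that the sizes of the associated local tests tend to one. Its validity comes from a new inequality, which involves the ordered $p$-values in pairs. One simple consequence is that the rule

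$$\text{reject } H_i \quad\text{if}\quad P_i\le \frac{\alpha}{1+\#\{j:P_j>\alpha/2\}}$$

controls the FWER under PRDS. For $k=1$, our procedure dominates this rule, Hommel's procedure and the hybrid procedure recommended by Gou et al. simultaneously.

Section 2 fixes the notation, and Section 3 proves the inequality. Section 4 presents the procedure and measures its gain. Section 5 shows that the constants in the inequality are optimal and bounds any further improvement of the procedure. Section 6 describes what remains open.

**2. Basic Setting.** Fix $\alpha\in(0,1)$ and $1\le k\le n$. The hypotheses $H_1,\ldots,H_n$ have $p$-values $P_1,\ldots,P_n$, with ordered values $P_{(1)}\le\cdots\le P_{(n)}$. For $I\subset\{1,\ldots,n\}$, let $P_{l:I}$ be the $l$th smallest of the $P_i$, $i\in I$. Put

$$W(t)=\#\{i:P_i>t\}.$$

Let $I_0$ index the true hypotheses. A set is *decreasing* if it is closed under lowering coordinates. We assume, for each $i\in I_0$, that

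$$P\{P_i\le t\}\le t,\qquad 0\le t\le 1, \tag{2.1}$$

and that, for each decreasing Borel set $D$,

$$P\{(P_j)_{j\in I_0}\in D\mid P_i\le t\}\ \text{ is nonincreasing in } t, \tag{2.2}$$

wherever it is defined. We refer to (2.1) and (2.2) together as PRDS. Condition (2.2) follows by averaging from the condition of Benjamini and Yekutieli (2001), in which one conditions on $P_i=t$. Nothing is assumed about the $p$-values of false hypotheses.

A procedure *controls the $k$-FWER under PRDS* if, for every $I_0$ and every such distribution, it rejects $k$ or more members of $I_0$ with probability at most $\alpha$. One procedure *dominates* another if it always rejects everything that the other rejects.

We use the following case of the definition of Guo and Rao (2008).

DEFINITION 2.1. *Let $a_{l,m}$, $k\le l\le m\le n$, be nondecreasing in $l$ and nonincreasing in $m$, with $a_{k,m}=k/m$. The generalized Hommel procedure with critical values $\alpha a_{l,m}$ computes*

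$$j=\max\{m\in\{k,\ldots,n\}: P_{(n-m+l)}>\alpha a_{l,m}\text{ for } l=k,\ldots,m\}, \tag{2.3}$$

*with $j=0$ if the set is empty. It rejects every $H_i$ with $jP_i\le k\alpha$, as well as the $k-1$ hypotheses with the smallest $p$-values.*

We call the choice $a_{l,m}=l/m$ the *classical procedure*, and write $h$ for its value of $j$. For $k=1$ it is the procedure of Hommel (1988).

Our upper bounds use PRDS only through the next lemma, whose short proof is included for completeness.

LEMMA 2.1 (Blanchard and Roquain, 2008). *Let $S$ be a coordinatewise nonincreasing Borel function of $(P_j)_{j\in I_0}$ with finitely many values in $(0,1]$. Under PRDS,*

$$E\left[\frac{1\{P_i\le\alpha S\}}{S}\right]\le\alpha\qquad\text{for each } i\in I_0.$$

PROOF. Let $s_1<\cdots<s_J$ be the values $s$ of $S$ for which $P\{P_i\le\alpha s\}>0$. Put $b_j=P\{S\ge s_j\mid P_i\le\alpha s_j\}$ and $b_{J+1}=0$. By (2.1) and then (2.2), the expectation is at most

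$$\alpha\sum_j P\{S=s_j\mid P_i\le\alpha s_j\}\le\alpha\sum_j(b_j-b_{j+1})\le\alpha.\qquad\square$$

**3. A Probability Inequality.** Write $G_{l,k}(\theta)=P\{\mathrm{Bin}(l,\theta)\ge k\}$. For $k\le l\le m$, let

$$d_{l,m}=\frac{k}{m-l+k}. \tag{3.1}$$

Set $c_{k,m}=k/m$ and $c_{m,m}=1$. For $k<l<m$, let $c_{l,m}$ be the solution $c>d_{l,m}$ of

$$m\,c\,G_{l,k}(d_{l,m}/c)=l\,G_{l-1,k-1}(d_{l,m}/c). \tag{3.2}$$

Lemma 3.2 shows that the solution exists and is unique. The constants do not depend on $\alpha$.

For $k=1$, equation (3.2) says that $c_{l,m}=1/\{(m-l+1)(1-y)\}$, where $y\in(0,1)$ solves

$$1+y+\cdots+y^{l-1}=l(m-l+1)/m.$$

In particular, $c_{2,m}=m/\{2(m-1)\}$. The first values for $k=1$ are as follows.

| | $l=1$ | $l=2$ | $l=3$ | $l=4$ | $l=5$ | $l=6$ |
|---|---|---|---|---|---|---|
| $m=3$ | .333 | .750 | 1 | | | |
| $m=4$ | .250 | .667 | .789 | 1 | | |
| $m=5$ | .200 | .625 | .701 | .819 | 1 | |
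| $m=6$ | .167 | .600 | .655 | .730 | .843 | 1 |

We study (3.2) through an auxiliary family of distributions. For an integer $l>k$ and $\theta\in(0,1)$, let $Z_{l,\theta}$ have density proportional to

$$z^{k-1}(1-\theta+\theta z)^{-l-1},\qquad 0<z<1.$$

LEMMA 3.1. *Let $k<l\le l'$ and $\theta,\theta'\in(0,1)$. Write $Z=Z_{l,\theta}$, $Z'=Z_{l',\theta'}$ and $\zeta_r=EZ^{r-k+1}$ for $r\ge k-1$.*

*(i) There is a number $\kappa>0$ such that*

$$r(1/\theta-1)\zeta_{r-1}-(l-r)\zeta_r=\kappa,\qquad r=k,\ldots,l, \tag{3.3}$$

*and $l+\kappa=l\,G_{l-1,k-1}(\theta)/G_{l,k}(\theta)$.*

*(ii) If $\theta\le\theta'$, then $EZ'\le EZ$.*

*(iii) If $EZ'\le EZ$, then $E(Z')^j\le EZ^j$ for every integer $j\ge1$.*

PROOF. (i) Let $J_r=\int_0^1z^r(1-\theta+\theta z)^{-l-1}dz$, so that $\zeta_r=J_r/J_{k-1}$. Integrating the derivative of $z^r(1-\theta+\theta z)^{-l}$ over $[0,1]$ gives

$$r(1-\theta)J_{r-1}-(l-r)\theta J_r=1.$$

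This is (3.3) with $\kappa=1/(\theta J_{k-1})$.

Let $\pi_r$ and $\rho_r$ be the probabilities of the value $r$ under $\mathrm{Bin}(l,\theta)$ and $\mathrm{Bin}(l-1,\theta)$. Then

$$r(1/\theta-1)\pi_r=l(1-\theta)\rho_{r-1},\qquad (l-r)\pi_r=l(1-\theta)\rho_r.$$

Multiply (3.3) by $\pi_r$ and sum over $r=k,\ldots,l$. The sum telescopes and yields

$$\kappa\,G_{l,k}(\theta)=l(1-\theta)\rho_{k-1}=l\{G_{l-1,k-1}(\theta)-G_{l,k}(\theta)\}.$$

(ii) Let $f$ and $g$ be the densities of $Z$ and $Z'$, and put $s=1/\theta-1$ and $s'=1/\theta'-1$. The derivative of $\log(g/f)$ has the sign of

$$(l+1)(s'+z)-(l'+1)(s+z). \tag{3.4}$$

If $\theta\le\theta'$, this is nonpositive. Then $g/f$ is nonincreasing, and $Z'$ is stochastically no larger than $Z$.

(iii) We use the crossing argument of Karlin and Novikoff (1963). For any $\theta$ and $\theta'$, expression (3.4) is nonincreasing in $z$. Thus $g/f$ is unimodal, and $\{g\ge f\}$ is an interval with endpoints $z_1<z_2$.

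Let $a+bz$ agree with $z^j$ at $z_1$ and $z_2$. Then $b\ge0$, and by convexity $(z^j-a-bz)\{g(z)-f(z)\}\le0$ on $(0,1)$. Integration gives

$$E(Z')^j-EZ^j\le b(EZ'-EZ)\le0.\qquad\square$$

LEMMA 3.2. *(i) For $k<l<m$, equation (3.2) has a unique solution $c_{l,m}>d_{l,m}$, and*

$$c_{l,m}=1-EZ_{l,\theta}\qquad\text{at }\theta=d_{l,m}/c_{l,m}. \tag{3.5}$$

*For $c>d_{l,m}$, the left side of (3.2) is at most the right side if and only if $c\le c_{l,m}$.*

*(ii) For $k<l<m$, we have $\max\{l/m,\,1/(k+1)\}<c_{l,m}<1$.*

*(iii) For $k\le l\le m$ and $k\le l'\le m'$, we have $c_{l,m}\le c_{l',m'}$ whenever $l\le l'$ and $m-l\ge m'-l'$.*

PROOF. (i) Let $d=d_{l,m}\in(0,1)$, $c>d$ and $\theta=d/c$. Since $k/\theta=c(m-l+k)$, the case $r=k$ of (3.3) gives

$$l+\kappa-mc=(l-k)(1-EZ_{l,\theta}-c).$$

By Lemma 3.1(i), the right side of (3.2) minus the left side therefore has the sign of $\psi(\theta)-d$, where

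$$\psi(\theta)=\theta(1-EZ_{l,\theta}).$$

The function $\psi$ is continuous, is strictly increasing by Lemma 3.1(ii), and has $\psi(0+)=0$. Also $\psi(1-)=1$, because $\kappa>0$ implies $(l-k)EZ_{l,\theta}<k(1/\theta-1)$. Hence $\psi(\theta)=d$ has exactly one root, and the assertions follow.

(ii) At the solution, $mc=l+\kappa>l$. The density of $Z_{l,\theta}$ is the $\mathrm{Beta}(k,1)$ density times a strictly decreasing function, so $0<EZ_{l,\theta}<k/(k+1)$. Now use (3.5).

(iii) The assumptions give $d_{l,m}\le d_{l',m'}$. If $l=k$, then $c_{l,m}=d_{l,m}\le d_{l',m'}\le c_{l',m'}$. If $l'=m'$, then $c_{l',m'}=1$ and the claim is clear.

Otherwise both constants satisfy (3.5), with parameters $\theta$ and $\theta'$, say. If $\theta\le\theta'$, apply Lemma 3.1(ii). If $\theta>\theta'$, then $c_{l,m}=d_{l,m}/\theta<d_{l',m'}/\theta'=c_{l',m'}$. $\square$

For a set $I$ of size $m\ge k$, consider the following test of $H_I=\bigcap_{i\in I}H_i$:

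$$\text{reject } H_I \text{ if }\ P_{k:I}\le\alpha d_{l,m}\ \text{ and }\ P_{l:I}\le\alpha c_{l,m}\ \text{ for some } l\in\{k,\ldots,m\}. \tag{3.6}$$

The use of two sequences of constants follows Gou et al. (2014). In their procedures $k=1$, and the constants depend on $l$ and $m$ only through $m-l$.

THEOREM 3.1. *Suppose that PRDS holds and $m=|I_0|\ge k$. Then*

$$P\left(\bigcup_{l=k}^m\{P_{k:I_0}\le\alpha d_{l,m},\ P_{l:I_0}\le\alpha c_{l,m}\}\right)\le\alpha. \tag{3.7}$$

*Equality holds if $k=1$ and the true null $p$-values are independent and uniform.*

PROOF. We give each true null $p$-value a randomized threshold to which Lemma 2.1 applies. The randomization is used only in the proof. Write $x=(P_i/\alpha)_{i\in I_0}$, drop the subscript $m$ from $c$ and $d$, and let $A$ be the event in (3.7).

*Step 1: the mixing probabilities.* For $k\le l\le m$ and integers $r\ge0$, define

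$$\zeta_{l,r}=\begin{cases}1,& r<k\ \text{ or }\ l=k,\\ E\,Z_{l,\,d_l/c_l}^{\,r-k+1},& r\ge k,\ k<l<m,\\ 0,& r\ge k,\ k<l=m.\end{cases}$$

These numbers lie in $[0,1]$ and are nonincreasing in $r$. They are also nonincreasing in $l$. Indeed, for $k<l<m$ the mean $EZ_{l,d_l/c_l}=1-c_l$ is nonincreasing in $l$ by Lemma 3.2, and Lemma 3.1(iii) transfers this to all higher moments.

*Step 2: the thresholds.* Let $L(x)$ be the largest $l\in\{k,\ldots,m\}$ with $x_{(l)}\le c_l$, and let $L(x)=k$ if there is none. Let $x^{i}$ be $x$ with its $i$th coordinate replaced by zero, and put

$$L_i=L(x^{i}),\qquad R_i=\#\{j\ne i:x_j\le d_{L_i}\}.$$

For $u\in(0,1)$, define

$$S_i(x,u)=\begin{cases}d_{L_i},&u<\zeta_{L_i,R_i},\\ c_{L_i},&u\ge\zeta_{L_i,R_i}.\end{cases}$$

When coordinates of $x$ are lowered, none of $L_i$, $d_{L_i}$, $c_{L_i}$ and $R_i$ decreases, and so $\zeta_{L_i,R_i}$ does not increase. Since $d_l\le c_l$, it follows that $S_i(\cdot,u)$ is nonincreasing for each $u$. Lemma 2.1 gives

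$$E\,w_i(x)\le\alpha,\qquad\text{where}\quad w_i(x)=\int_0^1\frac{1\{x_i\le S_i(x,u)\}}{S_i(x,u)}\,du. \tag{3.8}$$

*Step 3: the total weight on $A$.* Suppose that $A$ occurs, and let $l=L(x)$. By maximality of $l$, exactly $l$ coordinates of $x$ are at most $c_l$. Let $r$ be the number of coordinates that are at most $d_l$. Since the $d$'s are increasing, $k\le r\le l$.

Setting one of these $l$ coordinates to zero leaves $x_{(l+1)},\ldots,x_{(m)}$ unchanged, so each of them has $L_i=l$. If $l=k$ or $l=m$, then $c_l=d_l=l/m$, and their weights add up to $m$.

Now let $k<l<m$ and $\theta=d_l/c_l$. The $r$ coordinates in $[0,d_l]$ have $R_i=r-1$, and the $l-r$ coordinates in $(d_l,c_l]$ have $R_i=r$. Their total weight is

$$\begin{aligned}
&r\left\{\frac{\zeta_{l,r-1}}{d_l}+\frac{1-\zeta_{l,r-1}}{c_l}\right\}+(l-r)\frac{1-\zeta_{l,r}}{c_l}\\
&\qquad=\frac{l+r(1/\theta-1)\zeta_{l,r-1}-(l-r)\zeta_{l,r}}{c_l}=\frac{l+\kappa}{c_l}=m,
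\end{aligned}$$

by Lemma 3.1(i) and (3.2). As all weights are nonnegative,

$$m\,1_A\le\sum_{i\in I_0}w_i(x). \tag{3.9}$$

Taking expectations and using (3.8) proves (3.7).

*Step 4: equality.* Let $k=1$, and suppose that $x_i\le S_i(x,u)$ for some $i$ and $u$. With $l=L_i$, we have $x_i\le c_l$, hence $x_{(l)}\le c_l$ and $L(x)=l$. Moreover, either $x_i\le d_l$, or $\zeta_{l,R_i}<1$ and thus $R_i\ge1$. In both cases $A$ occurs, and $i$ is one of the coordinates counted in Step 3. So (3.9) is an identity.

For independent uniform $p$-values, (3.8) is also an equality, because $S_i$ does not depend on $x_i$. $\square$

**4. Improved Hommel Procedure.** By Lemma 3.2(iii), $c_{l,m}$ is nondecreasing in $l$ and nonincreasing in $m$, so these constants can be used in Definition 2.1.

DEFINITION 4.1. *The improved Hommel procedure is the generalized Hommel procedure with critical values $\alpha c_{l,m}$. We write $\hat\jmath$ for its value of $j$ in (2.3).*

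4.1. *Error Control.* Our main result is the following.

THEOREM 4.1. *For all $1\le k\le n$, the improved Hommel procedure controls the $k$-FWER at level $\alpha$ under PRDS.*

PROOF. We first show that, for any $I$ with $m=|I|\ge k$,

$$\text{if (3.6) does not reject } H_I,\ \text{ then }\ \hat\jmath\,P_{k:I}>k\alpha. \tag{4.1}$$

Let $l\ge k$ be the largest index with $P_{l:I}\le\alpha c_{l,m}$, or $l=k$ if there is none. As $H_I$ is not rejected and $c_{k,m}=d_{k,m}$, we have $P_{k:I}>\alpha d_{l,m}$ in either case.

Let $J\subset I$ index the $k$ smallest and the $m-l$ largest $p$-values in $I$. Its size is $m'=m-l+k$, and

$$P_{k:J}=P_{k:I}>k\alpha/m'=\alpha c_{k,m'}.$$

For $1\le s\le m-l$, maximality of $l$ and Lemma 3.2(iii) give

$$P_{k+s:J}=P_{l+s:I}>\alpha c_{l+s,m}\ge\alpha c_{k+s,m'}.$$

Since $P_{(n-m'+t)}\ge P_{t:J}$ for each $t$, the integer $m'$ belongs to the set in (2.3). Therefore $\hat\jmath\ge m'$, and (4.1) follows.

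Now suppose that at least $k$ true hypotheses are rejected. Whenever the procedure makes $k$ or more rejections, every rejected hypothesis satisfies $\hat\jmath P_i\le k\alpha$. Hence $\hat\jmath P_{k:I_0}\le k\alpha$, and by (4.1) the test (3.6) rejects $H_{I_0}$. By Theorem 3.1, this has probability at most $\alpha$. $\square$

REMARK 4.1. The local test that Guo and Rao (2008) attach to this array rejects $H_I$ as soon as $P_{l:I}\le\alpha c_{l,m}$ for some $l$. In particular, it rejects when $P_{k+1:I}\le\alpha/(k+1)$. For independent uniform $p$-values, its size thus tends to one as $m\to\infty$. Their sufficient condition for $k$-FWER control is therefore far from necessary.

REMARK 4.2. By Lemma 3.2(iii), if $m>k$ belongs to the set in (2.3), then so does $m-1$. Thus $\hat\jmath$ can be found by bisection with $O(n\log n)$ comparisons. By Lemma 3.2(i), each comparison needs at most two binomial tail probabilities, so (3.2) never has to be solved.

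4.2. *Comparison with Existing Procedures.* For $k=1$, Gou et al. (2014) recommend the following zeroth-order version of their hybrid procedure. Find the smallest $i$ with $P_{(n-i+1)}\le\alpha(i+1)/(2i)$, and reject the hypotheses whose $p$-values are at most $\alpha/i$. If there is no such $i$, reject nothing.

This procedure does not dominate Hommel's. At $(\alpha/4,\,0.8\alpha,\,0.8\alpha,\,0.8\alpha,\,1)$, for instance, only Hommel's procedure makes a rejection.

THEOREM 4.2. *(i) We always have*

$$\hat\jmath\le\min\{h,\ k+W(\alpha/(k+1))\}. \tag{4.2}$$

*(ii) The improved procedure dominates the classical procedure. If $n\ge k+2$, it rejects strictly more on a set of positive Lebesgue measure.*

*(iii) For $k=1$, it also dominates the zeroth-order hybrid procedure.*

PROOF. (i) Since $c_{l,m}\ge l/m$, we have $\hat\jmath\le h$. Let $w=W(\alpha/(k+1))$. If $k+w<m\le n$, then $l=m-w$ exceeds $k$, and

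$$P_{(n-m+l)}=P_{(n-w)}\le\alpha/(k+1)<\alpha c_{l,m}.$$

So $m$ is not in the set in (2.3).

(ii) Domination follows from (i). Let $n\ge k+2$. Take $k$ of the $p$-values in $(k\alpha/n,\ k\alpha/(n-1))$, one in $((k+1)\alpha/n,\ \alpha c_{k+1,n})$, and the rest in $(\alpha,1)$. The second interval is nonempty by Lemma 3.2(ii). Then $h=n$ and $\hat\jmath\le n-1$. The classical procedure makes $k-1$ rejections, and the improved procedure makes at least $k$.

(iii) Suppose that the hybrid procedure stops at $i$, and note that $(i+1)/(2i)=c_{2,i+1}$. For $i<m\le n$ and $l=m-i+1$, Lemma 3.2(iii) gives

$$P_{(n-m+l)}=P_{(n-i+1)}\le\alpha c_{2,i+1}\le\alpha c_{l,m}.$$

Hence $\hat\jmath\le i$. $\square$

Theorems 4.1 and 4.2 together give the following.

COROLLARY 4.1. *Under PRDS:*

*(i) Hommel's procedure is inadmissible for FWER control when $n\ge3$, in the sense that a valid procedure strictly dominates it. The same holds for the classical $k$-FWER procedure when $n\ge k+2$.*

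*(ii) The zeroth-order hybrid procedure controls the FWER.*

*(iii) Rejecting each $H_i$ with $P_i\le k\alpha/\{k+W(\alpha/(k+1))\}$ controls the $k$-FWER.*

The gain is not confined to small $n$. For $k=1$, the next theorem shows that Hommel's procedure may need a level close to $3\alpha/2$ to match the improved procedure at level $\alpha$. It also shows that, for independent draws from a fixed distribution, the ratio of the two thresholds stays bounded away from one.

THEOREM 4.3. *Fix $k$.*

*(i) Let $1\le C<(k+2)/(k+1)$, $C\alpha<1$ and $M\ge k$. There is a vector of $p$-values at which the improved procedure at level $\alpha$ makes at least $M$ rejections, while the classical procedure at level $C\alpha$ makes only $k-1$.*

*(ii) Let $P_1,P_2,\ldots$ be independent with a common continuous distribution function $F$ that is strictly increasing on $[0,1]$. Then, almost surely,*

$$\limsup_{n\to\infty}\frac{\hat\jmath}{n}<\bar\pi\le\liminf_{n\to\infty}\frac hn,\qquad\text{where }\ \bar\pi=\min_{0\le y<1}\frac{1-F(\alpha y)}{1-y}.$$

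PROOF. (i) For an integer $w\ge k^2$, take $w$ $p$-values equal to $1$, another $w$ equal to $\alpha/(k+1)$, and $M$ equal to $k\alpha/(k+w)$. By (4.2), the improved procedure rejects the last $M$.

Put $b=C-1/(k+1)$, so that $1/2\le b<1$, and let $m$ be the largest integer smaller than $Cw/b$. Then $w\le m\le2w$ and $C(m-w)/m<1/(k+1)$. It follows that $h\ge m$ for the classical procedure at level $C\alpha$. Its threshold is at most $kC\alpha/m$, which is asymptotic to $kb\alpha/w$ as $w\to\infty$. For large $w$, this is smaller than every $p$-value.

(ii) The minimum is positive and attained, because $F(\alpha)<1$. Goeman et al. (2019) identified $\bar\pi$ as the limit of $h/n$ for $k=1$, and we verify the bound that we need. For $0<a<\bar\pi$ and $0\le y\le1$,

$$1-F(\alpha y)\ge a(1-y)+(1-a/\bar\pi)\{1-F(\alpha)\}.$$

Let $m=\lfloor an\rfloor$. By the Glivenko–Cantelli theorem, eventually $W(\alpha l/m)\ge m-l+1$ for all $l\le m$, and then $h\ge m$. Thus $\liminf h/n\ge\bar\pi$.

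Let $y$ attain the minimum. If $y=0$, then $\bar\pi=1$, and (4.2) gives $\limsup\hat\jmath/n\le1-F(\alpha/(k+1))<1$.

Suppose that $y>0$, and let $\gamma\in[y,1]$ be a limit point of $c_{\lfloor ym\rfloor,m}$ as $m\to\infty$. Passing to the limit in (3.2) gives

$$\gamma\,P\{N\ge k\}=y\,P\{N\ge k-1\},$$

where $N$ is Poisson with mean $ky/\{(1-y)\gamma\}$. Hence every limit point exceeds $y$. There are therefore $\gamma_0>y$ and $m_0$ such that $c_{\lfloor ym\rfloor,m}\ge\gamma_0$ for all $m\ge m_0$.

If $\hat\jmath\ge m_0$, the condition in (2.3) with $l=\lfloor y\hat\jmath\rfloor$ implies $W(\alpha\gamma_0)>(1-y)\hat\jmath$. Consequently

$$\limsup_{n\to\infty}\frac{\hat\jmath}{n}\le\frac{1-F(\alpha\gamma_0)}{1-y}<\bar\pi.\qquad\square$$

With $C=1$, the construction in (i) gives a limiting ratio of thresholds of at least $(k+1)/k$, which is $2$ for the FWER.

For a less extreme example, take $k=1$, $\alpha=0.05$ and independent one-sided normal tests, each with mean $0$ or $2$ with equal probability. Then $\bar\pi\approx0.94$ and $1-F(\alpha/2)\approx0.73$. For large $n$, Hommel's threshold exceeds Bonferroni's by about $6\%$, and the improved threshold exceeds Hommel's by at least a further $28\%$.

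REMARK 4.3. For $k\ge2$, closed testing with the full Simes test permits any rejection set having at most $k-1$ members in each set that Simes' test accepts (Goeman et al., 2019; see also Guo and He, 2026). This adds at most $k-1$ hypotheses to those of the classical procedure. Indeed, take any $k$ $p$-values above $k\alpha/h$, and adjoin the largest remaining ones above $k\alpha/h$ until there are $h$ in all or none is left. Simes' test accepts the resulting set.

Thus, for $k\ge2$, neither that method nor ours dominates the other. Its advantage is at most $k-1$ rejections, whereas ours is unbounded by Theorem 4.3(i). For $k=1$, that method is Hommel's procedure.

**5. Optimality.** The procedures of Hochberg and Hommel reject everything when all $p$-values are at most $\alpha$, and so must any improvement of them. We now show what this property implies under PRDS.

Write $|B|$ for the Lebesgue measure of $B\subset[0,1]^l$, and let $B_t=\{y\in[0,1]^{l-1}:(t,y)\in B\}$. For $l=1$, read $|B_t|$ as $1\{t\in B\}$.

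LEMMA 5.1. *Let $A\subset[0,1]^m$ be a permutation invariant Borel set containing $[0,\alpha]^m$. Suppose that $A$ has probability at most $\alpha$ under every PRDS distribution of $m$ true null $p$-values. Let $1\le l<m$ and $\alpha<\beta\le1$. Let $B\subset[0,1]^l$ be closed, decreasing and permutation invariant, with $|B|>0$. If $(\alpha y,\beta,\ldots,\beta)\in A$ for all $y\in B$, then*

$$m|B|\le l|B_0|.$$

PROOF. For small $\varepsilon>0$, form a distribution from five parts.

(a) With mass $(1-\varepsilon)\alpha$, the vector is uniform on $[0,\alpha]^m$.

(b) With mass $\varepsilon\alpha m|B|/(l|B_0|)$, a uniformly chosen set of $l$ coordinates is uniform on $\alpha B$, and the other coordinates equal $\beta$.

(c) For each $i$ and $t\in[0,1]$, with mass $\varepsilon\alpha(1-|B_t|/|B_0|)\,dt$, the $i$th coordinate equals $\alpha t$ and the others equal $\beta$.

(d) With the mass needed to bring the total so far to $\beta$, all coordinates equal $\beta$.

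(e) With mass $1-\beta$, all coordinates equal $1$.

The mass in (d) tends to $\beta-\alpha>0$ as $\varepsilon\to0$. At a point $\alpha t\in[0,\alpha]$, each coordinate has density

$$(1-\varepsilon)+\varepsilon|B_t|/|B_0|+\varepsilon(1-|B_t|/|B_0|)=1,$$

and (2.1) follows. To prove (2.2), we show that the conditional law of the other coordinates is stochastically nondecreasing in $P_i$.

Given $P_i=\alpha t$, this law $\nu_t$ can be generated as follows. With probability $1-\varepsilon$, draw uniformly from $[0,\alpha]^{m-1}$. Otherwise choose $l-1$ coordinates at random and draw $Y$ uniformly from $B_0$. If $Y\in B_t$, put $\alpha Y$ in the chosen coordinates and $\beta$ elsewhere. If $Y\notin B_t$, put $\beta$ everywhere. Since $B_t$ shrinks as $t$ grows, $\nu_t$ is stochastically nondecreasing in $t$.

Given $P_i=\beta$, the law consists of an atom at $(\beta,\ldots,\beta)$ and a measure $\mu$ of mass $O(\varepsilon)$ coming from (b) and (c). In $\mu$, replace every coordinate equal to $\beta$ by an independent uniform variable on $[0,\alpha]$. This only lowers coordinates, and it produces a measure $\mu'$ on $[0,\alpha]^{m-1}$ with density uniformly $O(\varepsilon)$. For small $\varepsilon$, we therefore have $\mu'\le\nu_1$ as measures. Coupling $\mu'$ with $\mu$, and $\nu_1-\mu'$ with the atom, shows that the law given $P_i=\beta$ is stochastically at least $\nu_1$.

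Finally, if $\beta<1$, then $P_i=1$ forces all coordinates to equal $1$. So the distribution is PRDS, even in the stronger sense of Benjamini and Yekutieli. Parts (a) and (b) lie in $A$, whence

$$(1-\varepsilon)\alpha+\varepsilon\alpha\,\frac{m|B|}{l|B_0|}\le\alpha.\qquad\square$$

THEOREM 5.1. *Let $k<l<m$. Suppose that a test based on $m$ $p$-values has level $\alpha$ under PRDS and rejects when all of them are at most $\alpha$. If it also rejects whenever $P_{(k)}\le\alpha d_{l,m}$ and $P_{(l)}\le\alpha c$, then $c\le c_{l,m}$.*

PROOF. Suppose that $c>c_{l,m}$. By lowering $c$ if necessary, we may assume that $c\le1$. Apply Lemma 5.1 to the union of the two stated rejection events, with $\beta=1$ and

$$B=\{y\in[0,c]^l:y_{(k)}\le d_{l,m}\}.$$

With $\theta=d_{l,m}/c$, we have $|B|=c^lG_{l,k}(\theta)$ and $|B_0|=c^{l-1}G_{l-1,k-1}(\theta)$. Hence $mcG_{l,k}(\theta)\le lG_{l-1,k-1}(\theta)$, which contradicts Lemma 3.2(i). $\square$

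Thus no intermediate constant $c_{l,m}$ in (3.7) can be raised, even if all the other intermediate events are discarded. Theorem 3.1 attains all of these separate upper bounds at once.

We turn from tests to procedures. Call a procedure *symmetric and monotone* if, for each $I$ and each fixed choice of the $p$-values outside $I$, the event that at least $k$ members of $I$ are rejected is a permutation invariant decreasing set of $(P_i)_{i\in I}$. Every procedure in Definition 2.1 has this property, since the event is $\{jP_{k:I}\le k\alpha\}$.

THEOREM 5.2. *Suppose that a symmetric and monotone procedure controls the $k$-FWER under PRDS and rejects everything when all $p$-values are at most $\alpha$. Then it never rejects more than $k-1$ hypotheses whose $p$-values exceed $k\alpha/\{k+W(\alpha)\}$.*

PROOF. Suppose that, at some vector $p$, it rejects a set $K$ of $k$ such hypotheses. Then $w=W(\alpha)\ge1$. Let $\beta$ be the smallest $p_i$ exceeding $\alpha$, and let $l$ be the number of $i\in K$ with $p_i\le\alpha$.

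Take $I_0=K\cup\{i:p_i>\alpha\}$, of size $m=l+w$, and hold the other $p$-values fixed. They are all at most $\alpha$. The event $A$ of at least $k$ false rejections is therefore a permutation invariant decreasing set containing both $[0,\alpha]^m$ and $(p_i)_{i\in I_0}$.

If $l=0$, then $A\supset[0,\beta]^m$. Taking all true null $p$-values equal to a single uniform variable gives $P(A)\ge\beta>\alpha$, a contradiction.

If $l\ge1$, write $\min_{i\in K}p_i=\alpha t$, and apply Lemma 5.1 with $B=[0,t]^l$. It gives $t\le l/(l+w)\le k/(k+w)$, contrary to the choice of $K$. $\square$

By (4.2), the improved procedure rejects every $p$-value up to $k\alpha/\{k+W(\alpha/(k+1))\}$. This differs from the bound in Theorem 5.2 only through the $p$-values in $(\alpha/(k+1),\alpha]$. In particular, let $k=1$ and suppose that no $p$-value lies in $(\alpha/2,\alpha]$. Then no symmetric and monotone improvement of Hommel's procedure that is valid under PRDS rejects anything that ours does not.

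In the normal example of Section 4, the multiplicity factor falls from about $0.94n$ for Hommel's procedure to at most about $0.73n$ for ours. No such improvement can take it below about $0.66n$.

**6. Concluding Remarks.** We have shown that Hommel's estimate of the number of true hypotheses is larger than FWER control under PRDS requires, and that the same is true for the $k$-FWER. The improvement changes only the array of critical values. It needs no tuning, no randomization and no knowledge of the joint distribution.

The constants are optimal for the local tests (3.6), but we do not claim that the resulting procedure is admissible. For $k=1$, at the $p$-values $(0.45\alpha,\,0.78\alpha,\,0.78\alpha,\,1)$, the test (3.6) rejects the global hypothesis while the procedure rejects no individual one. An explicit admissible improvement of Hommel's procedure under PRDS remains to be found, within the limits set by Theorem 5.2.

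Hommel's procedure needs only Simes' inequality, which also holds in some models that are not PRDS (Zhang, 2026). Our proof uses PRDS through Lemma 2.1. It would be useful to know whether (3.7) extends to such models, in particular to two-sided normal tests.
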